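# Local Profile QIF Estimators in Partially Linear Single Index Models: A Short Proof of Normality and a Corrected Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Liang and Tsai (2014) stated a root-$n$ limit theorem for a profile quadratic inference function (QIF) estimator in partially linear single-index models with repeated measurements. We show that the theorem is false as stated, and we give a short proof of a repaired version. The repair concerns a minimizer within distance $n^{-1/4}$ of an $o_p(n^{-1/4})$-accurate starting point. It assumes finite fourth moments, errors with zero mean and constant covariance given all covariates, and a nondegeneracy condition on the indices. The two criteria, the smoothness of the link and the range of knot numbers are unchanged. We obtain the stated covariance under an orthogonality condition, which holds for covariates that are i.i.d. over visits. Without orthogonality we obtain a sandwich covariance, given a rank condition and either Lipschitz conditions across visits or undersmoothing. The proof treats the spline step as a saddle-point problem and rests on one Hessian estimate.

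KEY WORDS: Asymptotic normality, polynomial spline, profile principle, quadratic inference function, saddle point

Short Title: Profile QIF for repeated measurements

## 1 Introduction

Partially linear single-index models (Carroll et al., 1997) combine a linear term with an unknown function of one linear index. For repeated measurements, the QIF of Qu et al. (2000) uses the within-subject correlation without estimating it. Ma, Liang and Tsai (2014), abbreviated MLT below, joined the two. They fit the link by a spline QIF at each parameter value and then minimize a second QIF built from the profiled fit. Their main result, Theorem 1, asserts root-$n$ consistency and asymptotic normality with an explicit covariance. Our references to MLT follow their manuscript version.

Related limit theorems concern other estimators. Lai et al. (2013), Li et al. (2014) and Chen et al. (2015) fit the link by local linear smoothing. Wang et al. (2014) minimize a single spline QIF in additive models. Zhang et al. (2026) study roots of profile spline estimating equations with one working covariance and undersmoothing. The only earlier argument we know for the two-step estimator is that of MLT. It uses eight lemmas, including sup-norm bounds for inverses of sparse matrices and an exact expansion of the spline bias, and it refers to Ichimura (1993) for the root-$n$ rate.

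The theorem cannot be proved at its stated strength, for two reasons (Theorem 3). Its conditions do not identify the parameter globally, and its variance can lie below the Cramér–Rao bound when covariates are dependent across visits. We therefore study a local minimizer and add two regularity conditions, (R1) on the errors and moments and (R2) on the indices. Theorem 1 then gives the conclusion of MLT under an orthogonality condition. Theorem 2 gives the covariance without that condition, under a rank condition and either additional smoothness or undersmoothing.

The proof is short because the spline QIF is the maximum of a polynomial in a multiplier. A single estimate of the Hessian of this polynomial yields the uniqueness, differentiability, linear expansion and derivative of the profiled fit. The root-$n$ rate and the normal limit then follow together. We need no sup-norm convergence rate, no expansion of the spline bias and no derivative of the second criterion. Besides elementary limit theorems, the proof uses standard B-spline facts and one textbook maximal inequality.

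Several ideas are borrowed. The multiplier representation is that of Newey and Smith (2004), and Donald et al. (2003) used it with a growing number of moments. The final minimization argument follows Pakes and Pollard (1989). That correlation calls for a weighted projection in place of a conditional expectation is known from Wang et al. (2005), Huang et al. (2007) and Cheng et al. (2014). The adjustment in Theorem 2 is a first-step correction in the sense of Newey (1994).

Section 2 defines the estimator and states the main theorem. Section 3 treats general covariates and states the counterexamples, and Section 4 records what remains open. Conditions and proofs are in the Appendix.

## 2 Models and Estimation Methods

### 2.1 Models

We observe $n$ i.i.d. subjects, each at $m$ visits, and suppress the subject index. The response $Y\in\mathbb R^m$ and the covariate matrices $X$ ($m\times d_1$) and $Z$ ($m\times d_2$), with rows $X_j^T$ and $Z_j^T$, satisfy
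$$Y=g(X\beta^0)+Z\alpha^0+e,\qquad |\beta^0|=1,\quad \beta_1^0>0. \tag{2.1}$$
Functions of one variable act on vectors coordinatewise, and $\Sigma$ is the covariance of $e$. The free parameter is $\theta=(\beta_2,\dots,\beta_{d_1},\alpha^T)^T\in\mathbb R^d$, with $\beta_1=(1-\sum_{l\ge2}\beta_l^2)^{1/2}$. Let $\mathbf J$ be the Jacobian of $\beta$ with respect to $(\beta_2,\dots,\beta_{d_1})$ at the true value $\theta^0$. Write $U_\theta=X\beta$ and $U=X\beta^0$.

The derivative of the mean at $\theta^0$ is the $m\times d$ matrix $V$ with rows
$$V_j=\{g'(U_j)X_j^T\mathbf J,\ Z_j^T\}.$$
Let $\tilde V$ be the matrix with rows $V_j-E(V_j\mid U_j)$.

### 2.2 Estimation method

Let $M_1,\dots,M_k$ be the symmetric QIF basis matrices and $A$ the diagonal part of $\Sigma$, treated as known as in MLT. Put $\Lambda_r=A^{-1/2}M_rA^{-1/2}$. Let $B_{l,p}$, $1-p\le l\le N$, be the B-splines of order $p$ on $[a,b]$ with knots
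$$a=u_{1-p}=\dots=u_0<u_1<\dots<u_N<u_{N+1}=\dots=u_{N+p}=b.$$
Let $B_\theta$ be the $m\times(N+p)$ matrix with entries $\sqrt N\,B_{l,p}(U_{\theta,j})$. The factor $\sqrt N$ does not affect the fit.

With $\mathbb E_n$ denoting the average over subjects, the QIF of a moment vector $\psi$ is
$$\mathcal Q(\psi)=n(\mathbb E_n\psi)^T(\mathbb E_n\psi\psi^T)^{+}(\mathbb E_n\psi)=2n\max_\lambda\mathbb E_n\{\lambda^T\psi-\tfrac12(\lambda^T\psi)^2\}. \tag{2.2}$$
Here $+$ is the Moore–Penrose inverse. It is needed because the spline moments below are linearly dependent for the exchangeable basis with equal variances.

**Step 1.** Put $R=R(\gamma,\theta)=Y-Z\alpha-B_\theta\gamma$. Let $\hat\gamma(\theta)$ minimize, over all $\gamma\in\mathbb R^{N+p}$,
$$Q_n(\gamma,\theta)=\mathcal Q\{(B_\theta^T\Lambda_rR)_{r=1}^k\}.$$

**Step 2.** Put $\hat R=R\{\hat\gamma(\theta),\theta\}$, and let $\hat D=-d\hat R/d\theta^T$ be the total derivative of the fitted mean. Define
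$$Q_n^*(\theta)=\mathcal Q\{(\hat D^T\Lambda_r\hat R)_{r=1}^k\}.$$
These are the criteria (2.5) and (2.8) of MLT. Throughout, $\hat\theta$ is any minimizer of $Q_n^*$ over the ball
$$|\theta-\check\theta|\le n^{-1/4},\qquad\text{where }\ \check\theta=\theta^0+o_p(n^{-1/4}). \tag{2.3}$$
The center may be a pilot estimator, or $\theta^0$ itself if one only asks for a local minimizer. A global minimizer known to lie within $o_p(n^{-1/4})$ of $\theta^0$ is also covered.

For an $m\times d$ matrix $D$ of functions of the covariates, define the block matrices
$$\dot\Omega=\big(E\,D^T\Lambda_rD\big)_{r=1}^k,\qquad \Xi=\big(E\,D^T\Lambda_r\Sigma\Lambda_{r'}D\big)_{r,r'=1}^k. \tag{2.4}$$
For $D=\tilde V$ these are (2.11) and (2.12) of MLT. We keep their range of knot numbers,
$$nN^{-(2p+2)}\to0,\qquad nN^{-4}\to\infty. \tag{2.5}$$
The orthogonality condition is the following.

**(O)** The function $\varphi(u)=E(V_j\mid U_j=u)$ is the same for all $j$, and $E\{\tilde V^T\Lambda_rf(U)\}=0$ for all $r$ and all $f\in L_2[a,b]$.

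**Theorem 1.** *Assume (2.5), Conditions (C1)–(C6), (R1) and (R2) of Appendix A.1 with $D=\tilde V$, and (O). Then the local minimizer $\hat\theta$ in (2.3) exists with probability tending to one, $|\hat\theta-\theta^0|=O_p(n^{-1/2})$, and*
$$\sqrt n(\hat\theta-\theta^0)\to N\{0,(\dot\Omega^T\Xi^{-1}\dot\Omega)^{-1}\}. \tag{2.6}$$

**Remark 1.** Condition (O) holds if $(X_j,Z_j)$ are i.i.d. over $j$, whatever the correlation of the errors. It also holds if they are identically distributed and the $\Lambda_r$ are diagonal. MLT use it tacitly twice: when they identify the limit of $\hat D$ with $\tilde V$, and when they discard the effect of the fitted link in their Section A.3.

## 3 Profile QIF for General Covariates

Let $\mathbb H$ be the Hilbert space of square-integrable $\mathbb R^m$-valued functions of $(X,Z)$. Let $\mathcal G=\{f(U):f\in L_2[a,b]\}$, and let $\mathcal I$ be the closure of $\Lambda_1\mathcal G+\dots+\Lambda_k\mathcal G$. For $\xi\in\mathbb H$, define $\Pi\xi$ to be the element $f(U)$ of $\mathcal G$ that minimizes the population QIF
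$$\sup_{w\in\mathcal I}E\big[2w^T\{\xi-f(U)\}-w^T\Sigma w\big]. \tag{3.1}$$
Appendix A.4 shows that $\Pi$ is a well-defined bounded linear operator. With $\Pi^*$ its adjoint, and operators acting on matrices column by column, put
$$D=(I-\Pi)V,\qquad H_r=(I-\Pi^*)\Lambda_rD. \tag{3.2}$$
In place of (O) we use a smoothness condition across visits.

**(S)** For all $j,j'$, the function $E(V_{j'}\mid U_j=u)$ is Lipschitz. For $j\ne j'$, the pair $(U_j,U_{j'})$ has a Lipschitz density on $[a,b]^2$.

**Theorem 2.** *Assume (2.5), (C1)–(C5), (R1) and (R2), with $D$ given by (3.2). Assume also either (S) or $nN^{-2p}\to0$. Then the local minimizer $\hat\theta$ in (2.3) exists with probability tending to one, and*
$$\sqrt n(\hat\theta-\theta^0)\to N(0,\Upsilon\,\Xi^\circ\Upsilon^T),$$
*where $\Upsilon=(\dot\Omega^T\Xi^{-1}\dot\Omega)^{-1}\dot\Omega^T\Xi^{-1}$ and $\Xi^\circ=(E\,H_r^T\Sigma H_{r'})_{r,r'=1}^k$.*

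**Remark 2.** If $\Sigma^{-1}$ is a linear combination of the $\Lambda_r$, then $\Pi$ is the $\Sigma^{-1}$-weighted projection onto $\mathcal G$, and the covariance reduces to $(E\,D^T\Sigma^{-1}D)^{-1}$. This is verified in Appendix A.4.

The next result shows that the statement of MLT has to be changed, however the estimator is interpreted.

**Theorem 3.** *There are Gaussian models satisfying (R1), (R2) and Conditions (C1)–(C6) as stated by MLT, with the following properties.*

*(i) In the first, (O) holds, but two different values of $\theta^0$ give the same distribution of the data. Hence no estimator is consistent at both.*

*(ii) In the second, the errors have correlation $\rho$ with $0<|\rho|<1$. Formula (2.6) with $D=\tilde V$ assigns $\hat\alpha$ the asymptotic variance $\frac32(1-\rho^2)$. No estimator has this normal limit throughout the model, and the local minimizer (2.3) has asymptotic variance $\frac32$ under (2.5).*

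## 4 Discussion

Theorem 1 falls short of the statement of MLT in three respects: it is local, it assumes (O), and it assumes (R1) and (R2). Theorem 3 shows that some localization or identification hypothesis is necessary and that (O) cannot simply be dropped. Theorem 2 replaces (O) at the price of a different covariance.

We have not shown that the shrinking radius in (2.3), the fourth moments or (R2) are necessary. In particular, we prove nothing about minimizers over a fixed neighborhood of $\theta^0$. The pointwise theory of MLT for the link and their oracle theorem are not examined here.

## Appendix

We write $|\cdot|$ for the Euclidean or operator norm, and $c,C$ for positive constants. With $\zeta=1+|e|$, put
$$\|\xi\|^2=E|\xi|^2,\qquad \|\xi\|_n^2=\mathbb E_n|\xi|^2,\qquad \|\xi\|_*=\|\zeta\xi\|_n\ge\|\xi\|_n.$$
The notation $\xi=O_*(a_n)$ means $\|\xi\|_*=O(a_n)$. Set
$$t=\theta-\theta^0,\qquad \Theta_n=\{\theta:|t|\le2n^{-1/4}\},\qquad \delta=\sqrt{N/n}+N^{-p},\qquad \tau=\delta+|t|.$$
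By (2.5) and $p\ge3$, we have $N\delta^2=o(n^{-1/2})$ and $Nn^{-1/4}\to0$. Hence, uniformly on $\Theta_n$,
$$N\tau\to0,\qquad N\tau^2=o(n^{-1/2}+|t|). \tag{A.1}$$

### A.1 Conditions

**(C1)** For $\beta$ near $\beta^0$, each $X_j^T\beta$ lies in $[a,b]$. The density $\pi_j$ of $U_j$ is Lipschitz and bounded away from zero on $[a,b]$.

**(C2)** $g\in C^p[a,b]$ and $p\ge3$.

**(C3)** The ratio of the largest to the smallest knot spacing is bounded.

**(C4)** $M_1$ is positive definite, and so is the $k\times k$ matrix with entries $(\Lambda_r\Sigma\Lambda_{r'})_{11}$.

**(C5)** In (2.4), $\Xi$ is nonsingular and $\dot\Omega$ has full column rank.

**(C6)** $E(X_j\mid U_j=u)$ and $E(Z_j\mid U_j=u)$ are continuously differentiable.

These are the parts of the six conditions of MLT that we use. We read their eigenvalue condition as making $M_1$ positive definite; usually $M_1=I$. Condition (C1) forces $X$ to be bounded. We add two conditions.

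**(R1)** $E(e\mid X,Z)=0$, $\operatorname{cov}(e\mid X,Z)=\Sigma$ is positive definite, and $E|e|^4+E|Z|^4<\infty$.

**(R2)** Either $k=1$, or $E\operatorname{var}\{f(U_1)\mid U_2,\dots,U_m\}\ge c\operatorname{var}f(U_1)$ for all $f\in L_2[a,b]$.

MLT use the two conditional moments in (R1) in their Lemma A.6. Condition (R2) holds when the indices are independent, and more generally when $U$ has a density bounded below on $[a,b]^m$. For $k\ge2$ it excludes an index that is constant within subjects.

We use three standard consequences of (C2) and (C3) (de Boor, 2001; Schumaker, 2007, Chapters 4 and 6).

**(B1)** The $B_{l,p}$ are nonnegative, sum to one and vanish outside $[u_l,u_{l+p}]$. Their derivatives are bounded by $CN$ and have Lipschitz constant at most $CN^2$.

**(B2)** $c|\gamma|^2\le N\int_a^b(\sum_l\gamma_lB_{l,p})^2\le C|\gamma|^2$.

**(B3)** A function with Lipschitz constant $1$ is uniformly within $C/N$ of a spline. There is a spline $s$ with $\sup|(g-s)^{(\nu)}|\le CN^{\nu-p}$ for $\nu=0,1,2$.

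We also use the following case of Theorem 2.14.1 of van der Vaart and Wellner (1996). Let $h_x$, indexed by the unit ball of $\mathbb R^d$, be mean-zero functions of one observation with $|h_0|\le\bar h$ and $|h_x-h_{x'}|\le\bar h|x-x'|$. Then
$$E\sup_x(\mathbb E_nh_x)^2\le C_d\,n^{-1}E\bar h^2. \tag{A.2}$$

### A.2 Four Lemmas

Assume (2.5), (C1)–(C4), (R1) and (R2). Write $s(U_\theta)=B_\theta\gamma^0$ and
$$\Delta=\gamma-\gamma^0,\qquad \eta=g(U)-s(U),\qquad \Gamma_\theta=\frac{\partial\{s(U_\theta)+Z\alpha\}}{\partial\theta^T}-V.$$
By (B3), $|\eta|\le CN^{-p}$ and $|\Gamma_{\theta^0}|\le CN^{1-p}$, and $\Gamma_\theta$ has Lipschitz constant at most $C$ in $\theta$. In particular $|\Gamma_\theta|\le CN\tau$.

A multiplier $\lambda$ in Step 1 encodes $k$ splines $s_1,\dots,s_k$ and the instrument $\sum_r\Lambda_rs_r(U_\theta)$. Let $\mathcal N$ consist of the $\lambda$ for which the $s_r$ are constants $c_r$ with $\sum_rc_r\Lambda_r\mathbf 1=0$. These give the zero instrument for every $\theta$. We therefore restrict $\lambda$ to $\mathcal N^\perp$, in orthonormal coordinates, and write the instrument as $W_\theta\lambda$. By (2.2), this leaves $Q_n$ unchanged. Put
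$$B=B_{\theta^0},\quad W=W_{\theta^0},\quad \Psi=E\,W^T\Sigma W,\quad G=E\,W^TB,\quad \mathcal K=\begin{pmatrix}\Psi&G\\G^T&0\end{pmatrix}.$$

**Lemma A.1.** *The eigenvalues of $\Psi$ and $G^TG$ lie in $[c,C]$. Consequently $|\mathcal K^{-1}|\le C$.*

*Proof.* The upper bounds, and the lower bound for $\Psi$ when $k=1$, follow from (B2), (C1) and (C4). For $k\ge2$ we argue in the manner of Stone (1985). By (C4), the first columns of the $\Lambda_r$ are linearly independent. Conditioning on $U_2,\dots,U_m$ and applying (R2) to each coordinate gives
$$\|W\lambda\|^2\ge c\sum_r\operatorname{var}s_r(U_1).$$
Thus each $s_r$ is within $C\|W\lambda\|$ of a constant $c_r$ in $L_2$, and so $|\sum_rc_r\Lambda_r\mathbf 1|\le C\|W\lambda\|$. Hence $(c_r)$ is within $C\|W\lambda\|$ of the kernel of this fixed linear map. By (B2), $|\lambda|=\operatorname{dist}(\lambda,\mathcal N)\le C\|W\lambda\|$, which bounds $\Psi$ below.

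Given $v$, choose $\lambda$ with $W\lambda=\Lambda_1Bv$ and $|\lambda|\le|v|$. Then $\lambda^TGv\ge c\|Bv\|^2\ge c|v|^2$, which bounds $G^TG$ below. Block inversion gives the last claim. □

Define
$$T=W\Psi^{-1}G(G^T\Psi^{-1}G)^{-1},\qquad \Pi_n\xi=B\,E(T^T\xi),\qquad \Pi_n^*\xi=T\,E(B^T\xi),$$
$$D_n=(I-\Pi_n)V,\qquad H_{n,r}=(I-\Pi_n^*)\Lambda_rD_n.$$
The operators $\Pi_n$ and $\Pi_n^*$ are adjoint and uniformly bounded on $\mathbb H$. Since $E\,T^TB=I$, the operator $\Pi_n$ fixes splines of $U$, and $E\,H_{n,r}^TB=0$.

**Lemma A.2.** *Let $F_\theta$ be $B_\theta$ or any of the matrices $N^{-1}\partial B_\theta/\partial\theta_\nu$. Uniformly in $\theta\in\Theta_n$ and unit vectors $v$:*

*(i) $|F_\theta|\le C\sqrt N$ and $\|F_\theta v\|_*=O_p(1)$;*

*(ii) $|\mathbb E_nF_\theta^T\Lambda_re|=O_p(\delta)$ and $|\mathbb E_n\Gamma_\theta^T\Lambda_re|=o_p(n^{-1/2})$;*

*(iii) the averages of $W^TB$, $W^TV$, $W^Tee^TW$, $D_n^T\Lambda_rB$ and $D_n^T\Lambda_rV$ are within $O_p(N\delta)$ of their expectations;*

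*(iv) $\|1\|_*+\|V\|_*+\|D_n\|_*=O_p(1)$, and the largest $|Z|$ in the sample is $o_p(n^{1/4})$.*

*Proof.* Let $\chi_l$ indicate that some $U_j$ lies within $1/N$ of $[u_l,u_{l+p}]$. Then $\sum_l\chi_l\le C$ and $E\chi_l\le C/N$. For large $n$, we have $|U_\theta-U|\le1/N$ on $\Theta_n$. By (B1), column $l$ of $F_\theta$ therefore has norm at most $C\sqrt N\chi_l$ and Lipschitz constant at most $CN^{3/2}\chi_l$.

It follows that $|F_\theta v|^2\le CN\sum_l\chi_lv_l^2$. Also $E\zeta^2\chi_l\le C/N$ and $\sum_l\operatorname{var}(\mathbb E_n\zeta^2\chi_l)\le C/n$. Hence
$$\max_l\mathbb E_n\zeta^2\chi_l\le C/N+O_p(n^{-1/2})=O_p(1/N),$$
which gives (i).

For (ii), rescale $\Theta_n$ to the unit ball. Apply (A.2) to coordinate $l$ of $F_\theta^T\Lambda_re$ with $\bar h=C\sqrt N\chi_l|e|$, so that $E\bar h^2\le C$, and sum over $l$. For $\Gamma_\theta$, take $\bar h=C(N^{1-p}+n^{-1/4})|e|$.

Each matrix in (iii) has expected squared Frobenius norm at most $CN^2$, so Chebyshev's inequality gives the error $O_p(N/\sqrt n)$. Part (iv) follows from Markov's inequality, $E(\zeta^2\mid X,Z)\le C$ and $E|Z|^4<\infty$. □

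Given $\epsilon>0$, these finitely many bounds hold with nonrandom constants on an event of probability at least $1-\epsilon$ for all large $n$. We now argue on that event. The symbols $\lesssim$, $O$ and $o$ are uniform in $\theta\in\Theta_n$ and in unit vectors. Integrating (i) and (ii) from $\theta^0$ to $\theta$ gives
$$\|(B_\theta-B)v\|_*\lesssim N|t||v|,\qquad |\mathbb E_n(B_\theta-B)^T\Lambda_re|\lesssim N|t|\delta. \tag{A.3}$$
The bounds in (i) and the first bound in (A.3) carry over to $W_\theta$.

Put $z=(\lambda,\gamma)$, $z^0=(0,\gamma^0)$ and
$$w=W_\theta\lambda,\qquad q=w^TR,\qquad L(z,\theta)=\mathbb E_n(q-q^2/2).$$
By (2.2), $Q_n=2n\max_\lambda L$. The next lemma is the central estimate.

**Lemma A.3.** *For any fixed $C_0$, on the region $|z-z^0|\le C_0\tau$,*
$$\nabla^2_{zz}L=-\mathcal K+O(N\tau),\qquad \nabla^2_{z\theta}L=-\begin{pmatrix}E\,W^TV\\0\end{pmatrix}+O(N\tau).$$

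*Proof.* Let $x=(x_\lambda,x_\gamma,0)$ and $y=(y_\lambda,y_\gamma,y_\theta)$ be unit directions. Subscripts $x,y$ denote directional derivatives, and $\partial$ denotes differentiation along $y_\theta$. Lemma A.2 and (A.3) give
$$\begin{aligned}
w&=O_*(\tau),\qquad R-e=O_*(\tau),\\
w_y&=W_\theta y_\lambda+(\partial W_\theta)\lambda=Wy_\lambda+O_*(N\tau),\\
R_y&=-B_\theta y_\gamma-(\partial B_\theta)\Delta-(V+\Gamma_\theta)y_\theta=-By_\gamma-Vy_\theta+O_*(N\tau),\\
w_{xy}&=(\partial W_\theta)x_\lambda=O_*(N),\qquad R_{xy}=-(\partial B_\theta)x_\gamma=O_*(N).
\end{aligned}\tag{A.4}$$
In addition, at every observation,
$$|w|\lesssim\sqrt N\tau,\qquad |w_x|+|R_x|+|Wy_\lambda|\lesssim\sqrt N,\qquad |R-e|=o(1),\qquad |R|\lesssim\zeta. \tag{A.5}$$
The derivatives of $q$ are
$$q_y=w_y^TR+w^TR_y,\qquad q_{xy}=w_x^TR_y+w_y^TR_x+w_{xy}^TR+w^TR_{xy}.$$
Bounding one factor of each product by (A.5) and the other by (A.4), we get
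$$\|q\|_n\lesssim\tau,\qquad \|q_y-(Wy_\lambda)^Te\|_n\lesssim N\tau,\qquad \|q_{xy}\|_n\lesssim N.$$
The middle bound also applies to $q_x$.

Now $L_{xy}=\mathbb E_n(q_{xy}-q\,q_{xy}-q_xq_y)$. By Cauchy–Schwarz, $\mathbb E_nq\,q_{xy}=O(N\tau)$. In $\mathbb E_nq_{xy}$, the term $\mathbb E_nw_{xy}^Te$ is $O(N\delta)$ by Lemma A.2(ii), while $\mathbb E_nw_{xy}^T(R-e)$ and $\mathbb E_nw^TR_{xy}$ are $O(N\tau)$ by (A.4). Therefore
$$L_{xy}=-\mathbb E_n\big\{(Wx_\lambda)^T(ee^TWy_\lambda+By_\gamma+Vy_\theta)+(Wy_\lambda)^TBx_\gamma\big\}+O(N\tau).$$
Lemma A.2(iii) finishes the proof. □

**Lemma A.4.** *For each $\theta\in\Theta_n$, the global minimizer $\hat\gamma(\theta)$ exists and is unique. It is continuously differentiable in $\theta$, and $\hat\Delta=\hat\gamma(\theta)-\gamma^0$ satisfies $|\hat\Delta|\lesssim\tau$ and*
$$\hat\Delta=\mathbb E_nT^T(e+\eta)-E(T^TV)t+O(N\tau^2),\qquad \frac{\partial\hat\gamma}{\partial\theta^T}=-E(T^TV)+O(N\tau). \tag{A.6}$$

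*Proof.* Put $\bar\phi=\mathbb E_nW_\theta^TR$ and $\hat\Psi=\mathbb E_nW_\theta^TRR^TW_\theta$. At $\lambda=0$, Lemma A.3 gives $\mathbb E_nW_\theta^TB_\theta=G+o(1)$, and $\hat\Psi=\Psi+o(1)$ whenever $|\Delta|\lesssim\tau$. At $\gamma^0$, Lemma A.2 gives $|\bar\phi|\lesssim\tau$, so $Q_n(\gamma^0,\theta)\lesssim n\tau^2$.

For arbitrary $\gamma$, we have $|R|\lesssim\zeta(1+\sqrt N|\Delta|)$, so $|\hat\Psi|\lesssim(1+\sqrt N|\Delta|)^2$. If $Q_n(\gamma,\theta)\le Q_n(\gamma^0,\theta)$, it follows that
$$c|\Delta|-C\tau\le|\bar\phi|\le(|\hat\Psi|Q_n/n)^{1/2}\lesssim(1+\sqrt N|\Delta|)\tau.$$
Since $\sqrt N\tau\to0$, this forces $|\Delta|\lesssim\tau$. On such a ball $Q_n$ is smooth in $\gamma$, so a global minimizer exists. Its multiplier $\hat\lambda=\hat\Psi^{-1}\bar\phi$ is $O(\tau)$, and $\hat z=(\hat\lambda,\hat\gamma)$ solves $\nabla_zL=0$.

By Lemmas A.1 and A.3, $\nabla_zL$ is injective on every ball $|z-z^0|\le C_0\tau$. This proves uniqueness. The map $\nabla_zL$ is $C^1$ in $(z,\theta)$ because $p\ge3$. The implicit function theorem gives a $C^1$ branch of zeros through $\hat z$, and by injectivity this branch is $\hat z(\theta)$.

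The segment from $(z^0,\theta^0)$ to $(\hat z,\theta)$ stays in the region of Lemma A.3. Integrating along it, and separately differentiating $\nabla_zL=0$, gives
$$\mathcal K(\hat z-z^0)=\begin{pmatrix}\mathbb E_nW^T(e+\eta)-E(W^TV)t\\0\end{pmatrix}+O(N\tau^2),\qquad \mathcal K\frac{\partial\hat z}{\partial\theta^T}=-\begin{pmatrix}E\,W^TV\\0\end{pmatrix}+O(N\tau).$$
The lower left block of $\mathcal K^{-1}$ is $(G^T\Psi^{-1}G)^{-1}G^T\Psi^{-1}$, which yields (A.6). □

**Proposition A.1.** *Suppose there are square-integrable $D$ and $H_1,\dots,H_k$ such that (C5) holds for $D$ and, for every $r$,*
$$\|D_n-D\|+\|H_{n,r}-H_r\|\to0,\qquad E\,H_{n,r}^T\eta=o(n^{-1/2}). \tag{A.7}$$
*Then $\hat\theta$ exists with probability tending to one. With $\bar\omega=(\mathbb E_nH_r^Te)_{r=1}^k$ and $\Upsilon=(\dot\Omega^T\Xi^{-1}\dot\Omega)^{-1}\dot\Omega^T\Xi^{-1}$,*
$$\hat\theta-\theta^0=\Upsilon\bar\omega+o_p(n^{-1/2}).$$

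*Proof.* Let $y\in\mathbb R^d$ be a unit vector, let $\partial$ denote differentiation along $y$, and put $v=E(T^TV)y$. The chain rule gives
$$(\hat D-D_n)y=B_\theta(\partial\hat\gamma+v)-(B_\theta-B)v+(\partial B_\theta)\hat\Delta+\Gamma_\theta y.$$
Apply Lemma A.2, (A.3) and Lemma A.4 to the four terms. Each is $O_*(N\tau)$. Their averages against $\Lambda_re$ are $O(N\tau\delta)$ for the first three and $o(n^{-1/2})$ for the last. Since $\hat R-e=O_*(\tau)$,
$$\mathbb E_n(\hat D-D_n)^T\Lambda_r\hat R=O(N\tau^2)+o(n^{-1/2}).$$

Integrating $R_y$ in (A.4) along the same segment as before gives $\hat R=e+\eta-B\hat\Delta-Vt+O_*(N\tau^2)$. By Lemma A.2(iii) and then (A.6),
$$\begin{aligned}
\mathbb E_nD_n^T\Lambda_r\hat R&=\mathbb E_nD_n^T\Lambda_r(e+\eta)-E(D_n^T\Lambda_rB)\hat\Delta-E(D_n^T\Lambda_rV)t+O(N\tau^2)\\
&=\mathbb E_nH_{n,r}^T(e+\eta)-E(D_n^T\Lambda_rD_n)t+O(N\tau^2).
\end{aligned}$$
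By (A.7) and Chebyshev's inequality, $\mathbb E_nH_{n,r}^T(e+\eta)=\mathbb E_nH_r^Te+o_p(n^{-1/2})$. Let $\omega=(\hat D^T\Lambda_r\hat R)_{r=1}^k$ be the moment vector of Step 2. In view of (A.1), we have shown that, uniformly on $\Theta_n$,
$$\mathbb E_n\omega=\bar\omega-\dot\Omega t+o_p(n^{-1/2}+|t|). \tag{A.8}$$

For the weight matrix, write
$$\hat D^T\Lambda_r\hat R-D^T\Lambda_re=(\hat D-D_n)^T\Lambda_r\hat R+D_n^T\Lambda_r(\hat R-e)+(D_n-D)^T\Lambda_re.$$
Each term is uniformly $o_p(1)$ in $\|\cdot\|_n$, the first two by (A.5) and the last by (A.7). The law of large numbers gives $\mathbb E_n\omega\omega^T=\Xi+o_p(1)$ uniformly. Thus $Q_n^*$ is continuous on $\Theta_n$ with probability tending to one.

Put $t^*=\Upsilon\bar\omega=O_p(n^{-1/2})$. Inserting (A.8) and completing the square gives, uniformly on $\Theta_n$,
$$n^{-1}\{Q_n^*(\theta)-Q_n^*(\theta^0+t^*)\}=(t-t^*)^T\dot\Omega^T\Xi^{-1}\dot\Omega(t-t^*)+o_p(n^{-1}+|t-t^*|^2).$$
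With probability tending to one, the ball (2.3) lies in $\Theta_n$ and contains $\theta^0+t^*$. Then $\hat\theta$ exists, and the left side is nonpositive at $\hat\theta$. By (C5), $\hat\theta-\theta^0-t^*=o_p(n^{-1/2})$. □

### A.3 Proof of Theorem 1

By (O), $V=\tilde V+\varphi(U)$, $\Pi_n\tilde V=0$ and $\Pi_n^*\Lambda_r\tilde V=0$. The function $\varphi$ is Lipschitz by (C2) and (C6). Since $\Pi_n$ is uniformly bounded and fixes splines, (B3) gives
$$\|D_n-\tilde V\|=\|(I-\Pi_n)\varphi(U)\|\le C/N,$$
$$\|H_{n,r}-\Lambda_r\tilde V\|=\|(I-\Pi_n^*)\Lambda_r(D_n-\tilde V)\|\le C/N.$$
Condition (O) also gives $E\,\tilde V^T\Lambda_r\eta=0$. Hence $|E\,H_{n,r}^T\eta|\le CN^{-p-1}=o(n^{-1/2})$ by (2.5).

Thus Proposition A.1 applies with $D=\tilde V$ and $H_r=\Lambda_r\tilde V$. The central limit theorem gives $\sqrt n\,\bar\omega\to N(0,\Xi)$, and $\Upsilon\Xi\Upsilon^T=(\dot\Omega^T\Xi^{-1}\dot\Omega)^{-1}$. □

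### A.4 Proof of Theorem 2

We verify (A.7) for the matrices in (3.2). Let $P$ and $P'$ be the orthogonal projections of $\mathbb H$ onto $\mathcal G$ and $\Sigma^{1/2}\mathcal I$. Put
$$\mathcal S=\Sigma^{-1/2}P'\Sigma^{-1/2},\qquad \mathcal A=P\mathcal SP+I-P.$$
The criterion (3.1) is the quadratic form of $\mathcal S$ at $\xi-f(U)$. Taking $w$ to be a small multiple of $\Lambda_1f(U)$ shows that this form is at least $c\|f(U)\|^2$ on $\mathcal G$. Hence $\mathcal A\ge cI$ and $\Pi=\mathcal A^{-1}P\mathcal S$.

The same construction with splines in place of $L_2[a,b]$ gives $\mathcal S_n\xi=W\Psi^{-1}E(W^T\xi)$, $\mathcal A_n\ge cI$ and $\Pi_n=\mathcal A_n^{-1}P_n\mathcal S_n$. Every function in $L_2[a,b]$ is a limit of splines as $N\to\infty$, so $P_n\to P$ and $\mathcal S_n\to\mathcal S$ strongly. Then $\mathcal A_n^{-1}-\mathcal A^{-1}=\mathcal A_n^{-1}(\mathcal A-\mathcal A_n)\mathcal A^{-1}\to0$ strongly. The three factors of $\Pi_n$ are self-adjoint and uniformly bounded, so both $\Pi_n\to\Pi$ and $\Pi_n^*\to\Pi^*$ strongly. This proves the first part of (A.7).

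If $nN^{-2p}\to0$, the second part follows from $|\eta|\le CN^{-p}$. Otherwise assume (S). Let $H$ be a column of $H_{n,r}$, with coordinates $H^{(j)}$, and put
$$\kappa(u)=\sum_j\pi_j(u)E(H^{(j)}\mid U_j=u),$$
so that $E\,H^Tf(U)=\int\kappa f$. Since $E\,H^TB=0$, the function $\kappa$ is orthogonal to all splines. Its $L_2$ norm therefore equals its distance from the spline space.

The vector $H$ is a column of $\Lambda_rV$ plus $\sum_{r'}\Lambda_{r'}s_{r'}(U)$, where the splines $s_{r'}$ have bounded $L_2$ norms. By (S), all contributions to $\kappa$ have bounded Lipschitz constants, except for fixed multiples of the products $\pi_js_{r'}$. For these we use the superapproximation device of Nitsche and Schatz (1974). By (B1),
$$\Big|\pi_j\sum_l\gamma_lB_{l,p}-\sum_l\pi_j(u_l)\gamma_lB_{l,p}\Big|\le\frac CN\sum_l|\gamma_l|B_{l,p}.$$
By (B2) and (B3), $\kappa$ is thus within $C/N$ of a spline in $L_2$. Hence $|E\,H^T\eta|\le CN^{-p-1}=o(n^{-1/2})$. Proposition A.1 and the central limit theorem now give the theorem. □

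To verify Remark 2, let $\Sigma^{-1}=\sum_ra_r\Lambda_r$. Then $\mathcal S=\Sigma^{-1}$ on $\mathcal G$, so $\Pi$ is the weighted projection and $\Pi^*\Sigma^{-1}D=0$. Thus $\sum_ra_rH_r=\Sigma^{-1}D$. Also $\dot\Omega=\Xi\{(a_r)\otimes I_d\}$, and hence $\Upsilon\bar\omega=(E\,D^T\Sigma^{-1}D)^{-1}\mathbb E_nD^T\Sigma^{-1}e$.

### A.5 Proof of Theorem 3

Take $m=2$, $d_1=2$, $d_2=1$ and equally spaced knots on $[-1,1]$. Let $X_1$ and $X_2$ be independent, each consisting of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. For any unit vector $\beta$, the index $X_j^T\beta$ is uniform on $[-1,1]$. Given that this index equals $u$, the orthogonal coordinate $X_j^\perp=(-\beta_2,\beta_1)X_j$ is symmetric with variance $(1-u^2)/2$. At $\beta^0$, we have $X_j^T\mathbf J=X_j^\perp/\beta_1^0$.

Let $e\sim N(0,\Sigma)$ be independent of $X$, with unit variances and correlation $\rho$. Take $k=1$ and $M_1=\Sigma^{-1}$. In both examples below, $g$ and the conditional means in (C6) are polynomials for every $\beta$. So (R1), (R2) and all conditions of MLT except (C5) are immediate. Condition (C5) says that $\dot\Omega=\Xi=E\,\tilde V^T\Sigma^{-1}\tilde V$ is nonsingular.

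(i) Let $g(u)=u^2$ and $Z_j=X_{j,1}X_{j,2}$. The covariates are i.i.d. over visits, so (O) holds. The identity
$$(x_1+x_2)^2/2=(x_1-x_2)^2/2+2x_1x_2$$
shows that $\beta^0=(1,1)^T/\sqrt2$, $\alpha^0=0$ and $\beta^0=(1,-1)^T/\sqrt2$, $\alpha^0=2$ give the same distribution. At either point, the two entries of $\tilde V_j$ are nonzero multiples of $U_jX_j^\perp$ and $(X_j^\perp)^2-(1-U_j^2)/2$. These are linearly independent, so (C5) holds.

(ii) Let $\beta^0=(1,0)^T$, $g(u)=\mu u$ with $\mu>0$, and $Z=(U_2,U_1)^T$. Then $\tilde V=(\mu X^\perp,Z)$, and
$$E\,\tilde V^T\Sigma^{-1}\tilde V=\frac{2}{3(1-\rho^2)}\operatorname{diag}(\mu^2,1).$$
Thus (C5) holds, and (2.6) assigns $\hat\alpha$ the variance $\frac32(1-\rho^2)$ at every $(\mu,\alpha)\in(0,\infty)\times\mathbb R$.

These distributions form the Gaussian linear model $Y=\mu U+\alpha Z+e$. Its Fisher information for $(\mu,\alpha)$ is
$$\frac{2}{3(1-\rho^2)}\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad\text{with inverse}\qquad\frac32\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$
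We use the almost-everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9). It concerns a model that is differentiable in quadratic mean with nonsingular information, and an estimator whose root-$n$ error has a limit law at every parameter value. It states that, at Lebesgue-almost every value, this law is a convolution of the centered normal law having the Cramér–Rao covariance with some other law. Here the limit variance for $\alpha$ must therefore be at least $\frac32$ almost everywhere, which excludes $\frac32(1-\rho^2)$.

Finally, (S) holds in this model. We have $Z+\rho U=\Sigma Z$, and both $Z$ and $\Sigma^{-1}X^\perp$ are orthogonal to $\mathcal G$. By Remark 2, $D=(\mu X^\perp,\Sigma Z)$. The matrix $E\,D^T\Sigma^{-1}D$ is diagonal and nonsingular, with last entry $E\,Z^T\Sigma Z=\frac23$. Theorem 2 gives $\sqrt n(\hat\alpha-\alpha^0)\to N(0,\frac32)$. □
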